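# One Network for All Event Sequences: Universal Approximation of Point Process Intensities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Soen, Mathews, Grixti-Cheng and Xie showed that a recurrent neural network can approximate a point process intensity along an event sequence that is fixed in advance. We prove that a single network of the same architecture achieves a prescribed uniform error on all event sequences in the observation window, with no bound on the number of events. The intensity need only be bounded, be uniformly continuous under displacement of the events, and have compact memory. Its memory need not fade, and it may depend arbitrarily on the event count. The three conditions are also necessary if the input-driven units of the network must tolerate small perturbations. As a consequence, a one-layer sigmoid recurrent network approximates causal softmax attention intensities of any depth, uniformly over all lengths. We also prove impossibility results for sigmoid networks with arbitrary real weights. For example, continuity in the $p$-Wasserstein distance between histories guarantees approximation if and only if $p<\infty$.

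**Keywords:** universal approximation, point process, recurrent neural networks, unbounded sequence length

## 1. Introduction

A temporal point process is usually specified by its intensity, which turns the events seen so far into the current event rate (Daley and Vere-Jones, 2007). Neural point processes compute the intensity with a recurrent neural network (RNN) that is updated once per event (Du et al., 2016; Mei and Eisner, 2017). For the UNIPoint architecture, Soen et al. (2020, Theorem 8) proved universal approximation in the uniform metric.

In that theorem the event sequence is given first, and the network may depend on it. A fitted model, however, is used on sequences that are not known beforehand, and their lengths are unbounded even in a bounded window. We therefore ask for one network that is accurate on every sequence. The usual compactness argument does not provide one, because the space of histories is not compact and approximation errors can accumulate from event to event. In fact, the statement is false for some bounded Lipschitz intensities.

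The additional property we need is *compact memory*: given the current time and event count, the possible pasts affect the future in boundedly many ways at each accuracy. The central step of the proof is a tracking lemma, which follows every orbit of a non-expansive system forever using finitely many states and without accumulating error. It applies because event times are ordered, so a rounded event sequence changes value only boundedly often.

The paper makes three contributions:

- **(C1)** Uniform approximation by one network over all event sequences, with an exact characterisation of the intensities for which this is possible robustly (Theorem 9). The weights depend on the target only through its regularity bounds. The rest of the target is stored in the initial state.
- **(C2)** Length-independent guarantees for attention intensities, Wasserstein-continuous intensities and Hawkes processes with positive kernels (Section 5).
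- **(C3)** Impossibility results for unrestricted sigmoid networks. They give exact thresholds for two scales of continuity and show that the theorem fails once unordered inputs are added (Section 6).

## 2. Related Work & Notation

We review guarantees for neural point processes and for general sequence models, and then credit the ideas borrowed from automata theory.

### 2.1 Neural Point Processes

Omi et al. (2019) and Shchur et al. (2020) study flexible models of the next event time, given an adequate encoding of the history. Soen et al. (2020, 2021) include the encoder in the analysis, for a fixed sequence. The closest later work we know is Chen et al. (2024), who prove approximation and excess risk bounds for Poisson and Hawkes-type targets with RNNs of up to four layers. They handle unbounded lengths by truncating the event count and bounding its tail. Our result assumes no Hawkes structure and discards no sequences, but it gives no rates.

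### 2.2 Universal Approximation Theorems

RNNs approximate dynamical systems over finitely many steps (Schäfer and Zimmermann, 2007). Over infinitely many steps, the standard results concern time-invariant filters with fading memory (Boyd and Chua, 1985; Grigoryeva and Ortega, 2018). We assume neither property. For instance, we cover intensities that depend on the mean of all past event times, where the older half of the history never loses its influence.

Furuya et al. (2024, 2026) prove that transformers are universal uniformly over context lengths. We use the view of attention as a map on empirical measures, as in their work, to show that an RNN can in turn approximate a transformer on event sequences.

### 2.3 Automata and Analog Computation

Kruckman et al. (2012) show that a language is recognised by a finite automaton with advice exactly when it has boundedly many Myhill–Nerode classes at each length. Compact memory is a metric analogue of their condition, and we borrow their use of transition tables as advice. Their argument needs an equivalence relation. Being within $\varepsilon$ is not transitive, and Lemma 4 supplies the missing step.

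Storing advice in a real number goes back to Siegelmann and Sontag (1994). Our converse adapts the compactness argument of Casey (1996) and Maass and Orponen (1998). Our handling of undecided units is in the spirit of metastability-containing circuits (Friedrichs et al., 2018).

### 2.4 Notation

Vectors carry the maximum norm $\|\cdot\|$. Unless stated otherwise, $\sigma(u)=1/(1+e^{-u})$, applied coordinatewise. A set is *$\varepsilon$-separated* if its distinct points are at distance greater than $\varepsilon$. A *modulus* is a nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(\delta)\to0$ as $\delta\to0$.

## 3. Temporal Point Process

Fix $T>0$. The histories with $n$ events form the set
$$\Delta_n=\{x:0\le x_1\le\dots\le x_n\le T\},\qquad \Delta_0=\{\varnothing\}.$$
Write $\ell(x)=x_n$ for the last event time, with $\ell(\varnothing)=0$, and $xz$ for concatenation. An *intensity* is a function $\lambda(t\mid x)\ge0$, defined for every history $x$ and every $t\in[\ell(x),T]$. We measure error by
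$$\|\lambda-\hat\lambda\|_\infty=\sup_{n\ge0}\ \sup_{x\in\Delta_n}\ \sup_{\ell(x)\le t\le T}|\lambda(t\mid x)-\hat\lambda(t\mid x)|.\tag{1}$$
Ties are allowed for convenience. The intensities we approximate, and our counterexamples, are continuous for each $n$, so excluding ties would not change (1).

**Definition 1** Let $H_{n,s}=\{x\in\Delta_n:\ell(x)\le s\}$. The *memory distance* on $H_{n,s}$ is
$$D_{n,s}(x,y)=\sup\big\{|\lambda(t\mid xz)-\lambda(t\mid yz)|:\ k\ge0,\ s\le z_1\le\dots\le z_k\le t\le T\big\}.$$

For bounded $\lambda$ this is a pseudometric. Appending a common event cannot increase it:
$$D_{n+1,s'}(xs',ys')\le D_{n,s}(x,y)\qquad(s\le s'\le T).\tag{2}$$

**Definition 2** An intensity is *tame*, with bounds $(\Lambda,\omega,P)$, if it has the following properties.

1. *Boundedness:* $\lambda\le\Lambda$.
2. *Continuity:* $\omega$ is a modulus, and for all $n$ and $x,y\in\Delta_n$,
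$$|\lambda(t\mid x)-\lambda(t'\mid y)|\le\omega\big(\max\{|t-t'|,\|x-y\|\}\big).$$
3. *Compact memory:* for all $\varepsilon>0$, $n$ and $s$, every $\varepsilon$-separated subset of $(H_{n,s},D_{n,s})$ has at most $P(\varepsilon)\in\mathbb N$ points.

No continuity is required between histories of different lengths.

## 4. Point Process Universal Approximation

A *network* is a UNIPoint model with weights $W,v,b,A$ and initial state $h_0$:
$$h_n=\sigma(Wh_{n-1}+vx_n+b),\qquad p_n=Ah_n,\qquad \hat\lambda(t\mid x)=f_+\Big(\sum_{j=1}^J\phi\big(t-\ell(x);p_{n,j}\big)\Big).\tag{3}$$
Here $p_{n,j}$ is the $j$th block of $p_n$. The state $h_n$ is used after the $n$th event, so $\hat\lambda$ does not anticipate.

We fix the transfer function and the basis throughout.

- The function $f_+:\mathbb R\to[0,\infty)$ is continuous, takes every positive value, and is strictly increasing where it is positive. This includes all the transfer functions of Soen et al., and also $\exp$.
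- The basis is $\phi(\tau;\alpha,\vartheta)=\alpha\,\psi(\tau;\vartheta)$, where $\psi$ is continuous on $[0,T]\times\mathbb R^r$ and the functions $\psi(\cdot;\vartheta)$ span a dense subspace of $C[0,T]$. This includes their exponential, power law, cosine and sigmoid bases, and their ReLU basis once it is given an amplitude.

We first treat a single interarrival interval. We then reduce whole sequences to a finite automaton, and finally realise the automaton as a network.

### 4.1 Approximation Between Two Events

**Lemma 3** Given $\Lambda$, $\omega$ and $\varepsilon>0$, there are $\vartheta_1,\dots,\vartheta_J$ and a finite set $\mathcal A\subset\mathbb R^J$ such that the functions $R_\alpha=f_+\big(\sum_j\alpha_j\psi(\cdot;\vartheta_j)\big)$ satisfy the following.

1. Every $g:[0,T]\to[0,\Lambda]$ with modulus $\omega$ is uniformly within $\varepsilon$ of $R_\alpha$ for some $\alpha\in\mathcal A$.
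2. If $\alpha$ is a convex combination of $\alpha^1,\dots,\alpha^k$, then $\min_iR_{\alpha^i}(\tau)\le R_\alpha(\tau)\le\max_iR_{\alpha^i}(\tau)$ for every $\tau$.

**Proof** If $a<b$ and $f_+(a)>0=f_+(b)$, some $c\in(a,b)$ has $0<f_+(c)<f_+(a)$, which is impossible. Hence $f_+$ is nondecreasing, which proves the second claim, and it has a continuous inverse on $(0,\infty)$.

By the Arzelà–Ascoli theorem, the functions $g$ in the first claim have a finite $\varepsilon/3$-net $g_1,\dots,g_m$. As in Soen et al. (2020, Theorem 3), approximate each $f_+^{-1}(g_i+\varepsilon/3)$ by a sum of basis functions. Since $f_+$ is uniformly continuous on compact sets, the error after applying $f_+$ can be made at most $\varepsilon/3$. Collect the finitely many basis functions and coefficient vectors used. ∎

### 4.2 Approximation for Event Sequences

Compact memory lets us replace a history by one of boundedly many representatives. Doing so after every event would lose $\varepsilon$ each time. The next lemma loses $\varepsilon$ only once during an arbitrarily long run of equal inputs.

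**Lemma 4 (Tracking)** Let $(Z_n,D_n)$, $n\ge0$, be nonempty finite pseudometric spaces, and let $S_n:Z_n\to Z_{n+1}$ be 1-Lipschitz. Suppose that every $\varepsilon$-separated subset of every $Z_n$ has at most $P$ points. Then there are sets $Q_n$ with $|Q_n|\le4^P$ and maps
$$e_n:Z_n\to Q_n,\qquad a_n:Q_n\to Q_{n+1},\qquad r_n:Q_n\to Z_n$$
such that, for all $m\le n$ and $z\in Z_m$,
$$D_n\big(r_na_{n-1}\cdots a_me_m(z),\ S_{n-1}\cdots S_m(z)\big)\le\varepsilon.\tag{4}$$

**Proof** An *orbit* is a pair $\gamma=(m,z)$ with $z\in Z_m$. It is born at step $m$, and its position at step $n\ge m$ is $\gamma(n)=S_{n-1}\cdots S_m(z)$. Two orbits that come within $\varepsilon$ of each other stay so forever.

Suppose each orbit is given a *life*, meaning an initial segment of $\{m,m+1,\dots\}$ that may be empty or infinite. Positions remain defined after the life ends. Say that the lives have *rank at most $P$* if at no step are $P+1$ orbits alive with pairwise distances greater than $\varepsilon$. Allow $r_n$ to take an extra value $\bot$, and call $r_na_{n-1}\cdots a_me_m(z)$ the *answer* for $\gamma$ at step $n$. We prove the following by induction on $P$.

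> For any lives of rank at most $P$, there are such maps with $|Q_n|\le4^P$ for which every answer is either $\bot$ or within $\varepsilon$ of $\gamma(n)$, and the answer is not $\bot$ while $\gamma$ is alive.

The lemma follows by making all lives infinite and then replacing $\bot$ by arbitrary points.

If all lives are empty, one state that answers $\bot$ suffices. This covers $P=0$. Now let $P\ge1$ and suppose some life is nonempty.

*Blocks and leaders.* We define disjoint intervals of steps $B_1,B_2,\dots$ in increasing order. The block $B_i$ starts at the first step after the earlier blocks at which some orbit is alive. If there is no such step, the construction stops. Among the finitely many orbits alive at that step, choose a *leader* $\rho_i$ whose life ends last. The block $B_i$ runs to the end of that life and may be infinite. Regard $B_0$ and any blocks that were never constructed as empty.

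Every step at which an orbit is alive lies in a block, and $\rho_i$ is alive throughout $B_i$. A life that starts in $B_j$ is contained in $B_j\cup B_{j+1}$. Indeed, if it outlasts $B_j$, it contains the first step of $B_{j+1}$, so it ends no later than the life of $\rho_{j+1}$.

For each constructed block, let $V_i$ be the smallest interval of steps containing $B_{i-1}\cup B_i\cup B_{i+1}$. The intervals $V_i$ and $V_{i'}$ are disjoint when $i'\ge i+3$. Thus each step lies in at most three of them.

*Handover.* For each orbit $\gamma$, look for the first step $n$ of its life at which
$$D_n(\gamma(n),\rho_i(n))\le\varepsilon,\qquad\text{where } n\in B_i.$$
If there is one, give $\gamma$ the label $i$ and shorten its life to the steps before $n$. Its original life began in $B_{i-1}$ or $B_i$, so that life is contained in $V_i$. If there is no such step, give $\gamma$ the label $\bot$ and leave its life unchanged.

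The shortened lives have rank at most $P-1$. To see this, suppose $P$ orbits are still alive at a step $n\in B_i$ and are pairwise more than $\varepsilon$ apart. Each is also more than $\varepsilon$ from $\rho_i(n)$. Together with $\rho_i$, they contradict the rank of the original lives. Let $Q_n',e_n',a_n',r_n'$ be given by the induction hypothesis for the shortened lives.

*The new states.* Put
$$Q_n=Q_n'\times\big(\{i:n\in V_i\}\cup\{\bot\}\big),$$
so that $|Q_n|\le4^P$. Let $e_m(z)$ consist of $e_m'(z)$ and the label of $(m,z)$. The map $a_n$ applies $a_n'$ to the first coordinate. It keeps a label $i$ if $n+1\in V_i$, and otherwise sets the label to $\bot$. Finally, put
$$r_n(q',i)=\begin{cases}r_n'(q')&\text{if } r_n'(q')\ne\bot,\\ \rho_i(n)&\text{if } r_n'(q')=\bot,\ i\ne\bot\text{ and }\rho_i\text{ is born by step }n,\\ \bot&\text{otherwise.}\end{cases}$$

Consider an orbit $\gamma$ at step $n$. An answer supplied by $r_n'$ is correct by induction. If $r_n'$ gives $\bot$, then $n$ is past the shortened life of $\gamma$, and there are two cases.

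- If $\gamma$ was labelled $\bot$, then $n$ is also past its original life, so the answer $\bot$ is allowed.
- If $\gamma$ was labelled $i$, its handover has already happened, so $D_n(\gamma(n),\rho_i(n))\le\varepsilon$. The answer is $\rho_i(n)$ while $n\in V_i$, which covers the rest of the original life, and it is $\bot$ afterwards.

This completes the induction. ∎

Now fix an integer $K\ge1$ and the grid $s_k=kT/K$, $0\le k\le K$. A *grid history* is a history whose events all lie on the grid. The automaton below reads the grid indices of the events, using a partial transition map $\mathrm{tr}_n$ that depends on the step $n$.

**Lemma 5** Let $\lambda$ be tame, let $\varepsilon>0$, and put
$$Q=\{0,\dots,K\}\times\{1,\dots,4^{P(\varepsilon/(K+1))}\}.$$
There are an initial state $q_0\in Q$, partial maps $\mathrm{tr}_n:Q\times\{0,\dots,K\}\to Q$ for $n\ge1$, and maps $\mathrm{rep}_n:Q\to\Delta_n$ for $n\ge0$, with the following properties.

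1. A sequence of indices can be read from $q_0$ if and only if it is nondecreasing.
2. If a grid history $y\in\Delta_n$ leads to a state $q$ with first coordinate $k$, then $\ell(y)=s_k$, $\mathrm{rep}_n(q)\in H_{n,s_k}$, and $D_{n,s_k}(\mathrm{rep}_n(q),y)\le\varepsilon$.

**Proof** Put $\varepsilon'=\varepsilon/(K+1)$. For each $k$, let $Z_n^k$ be the set of grid histories in $H_{n,s_k}$, with the pseudometric $D_{n,s_k}$. Appending $s_k$ is a 1-Lipschitz map $Z_n^k\to Z_{n+1}^k$, by (2). Lemma 4 at accuracy $\varepsilon'$ gives $Q_n^k,e_n^k,a_n^k,r_n^k$. Identify each $Q_n^k$ with a subset of $\{1,\dots,4^{P(\varepsilon')}\}$.

Set $q_0=(0,e_0^0(\varnothing))$. For $j\in Q_n^k$, set $\mathrm{rep}_n(k,j)=r_n^k(j)$ and
$$\mathrm{tr}_{n+1}\big((k,j),k'\big)=\begin{cases}\big(k,\ a_n^k(j)\big)&\text{if }k'=k,\\ \big(k',\ e_{n+1}^{k'}(r_n^k(j)\,s_{k'})\big)&\text{if }k'>k.\end{cases}$$
Leave all other transitions undefined, and define the other values of $\mathrm{rep}_n$ arbitrarily. Only the error bound needs proof.

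We show by induction on $k$ that the error at level $k$ is at most $(k+1)\varepsilon'$. Suppose the run on $y$ enters level $k$ at step $m$, in the state $(k,e_m^k(z))$. Then
$$D_{m,s_k}\big(z,(y_1,\dots,y_m)\big)\le k\varepsilon'.$$
For $k=0$ this holds because both histories are empty. For $k>0$ it follows from the bound at the level just left, together with (2).

While the run stays at level $k$, every new event equals $s_k$. Appending these events to both histories preserves the last inequality, and (4) adds at most $\varepsilon'$. ∎

### 4.3 Approximation with Neural Networks

Two difficulties remain. The transition map changes with $n$, whereas the weights do not. Also, rounding to the grid is discontinuous, and arbitrarily many events can lie near a rounding boundary. We use the following classical result.

**Theorem 6 (Leshno et al., 1993)** Let $\sigma$ be continuous and not a polynomial. Every continuous map from a compact subset of $\mathbb R^d$ to $\mathbb R^{d'}$ is a uniform limit of maps $z\mapsto C\sigma(Uz+b)$.

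The standard covering argument for interval maps (Li and Yorke, 1975) resolves the first difficulty.

**Lemma 7** Let $\sigma$ be as in Theorem 6, and let $I_a=[3a,3a+1]$ for $1\le a\le L$. There is a scalar map $\Gamma(c)=C_1\sigma(wc+b_1)$ such that, for every sequence $(\iota_n)_{n\ge0}$ in $\{1,\dots,L\}$, some $c_0$ satisfies $\Gamma^n(c_0)\in I_{\iota_n}$ for all $n\ge0$.

**Proof** By Theorem 6, choose $\Gamma$ with $\Gamma(3a)<3$ and $\Gamma(3a+1)>3L+1$ for every $a$. Then each $\Gamma(I_a)$ contains all the intervals. Taking preimages backwards shows that the nested compact sets $\{c:\Gamma^n(c)\in I_{\iota_n}\text{ for }0\le n\le N\}$ are nonempty. Take $c_0$ in their intersection. ∎

**Definition 8** A *clock* of a network is a set of hidden units, possibly empty, that receives no input from the event times or from the other units. The other units are *driven*. A network *robustly $\varepsilon$-approximates* $\lambda$ if, for some clock and some $\eta>0$, the error (1) is at most $\varepsilon$ even when arbitrary vectors of norm at most $\eta$ are added to the driven units after each update.

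Taking the perturbations to be zero gives $\|\lambda-\hat\lambda\|_\infty\le\varepsilon$. We can now state the main theorem.

**Theorem 9** For an intensity $\lambda$, the following are equivalent.

- **(a)** $\lambda$ is tame.
- **(b)** For every $\varepsilon>0$, some sigmoid network (3) robustly $\varepsilon$-approximates $\lambda$.

Moreover, (a) implies (b) with any continuous non-polynomial activation in place of the sigmoid. For a given $\varepsilon$, the same weights $W,v,b,A$ serve all tame intensities with the same bounds $(\Lambda,\omega,P)$. Only $h_0$ depends on $\lambda$, and it does so through one real number.

**Proof that (a) implies (b)**

*Step 1: instructions.* Choose $K$ so that $\delta=T/K$ satisfies $\omega(\delta)\le\varepsilon/4$. Apply Lemmas 3 and 5 at accuracy $\varepsilon/4$. For a state $q$ reachable at step $n$, with first coordinate $k$, the function
$$\tau\mapsto\lambda\big(\min\{s_k+\tau,T\}\mid\mathrm{rep}_n(q)\big)$$
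is bounded by $\Lambda$ and has modulus $\omega$. Choose $\mathrm{out}_n(q)\in\mathcal A$ so that $R_{\mathrm{out}_n(q)}$ is within $\varepsilon/4$ of it. Choose $\mathrm{out}_n(q)\in\mathcal A$ arbitrarily for the other states.

Call a grid history $y\in\Delta_n$ *admissible* for $x\in\Delta_n$ if $\|x-y\|\le\delta$. Suppose such a $y$ leads to $q$, and let $0\le\tau\le T-\ell(x)$. The times $\min\{\ell(y)+\tau,T\}$ and $\ell(x)+\tau$ differ by at most $\delta$. The choice of $\mathrm{out}_n$, Lemma 5 and continuity each contribute at most $\varepsilon/4$, so
$$\big|R_{\mathrm{out}_n(q)}(\tau)-\lambda(\ell(x)+\tau\mid x)\big|\le3\varepsilon/4.\tag{5}$$

Let $\mathrm{tr}_0$ be defined only at $(q_0,0)$, with value $q_0$. An *instruction* is a pair consisting of a partial map $Q\times\{0,\dots,K\}\to Q$ and a map $Q\to\mathcal A$. List all instructions as $(\mathrm{tr}^a,\mathrm{out}^a)$, $1\le a\le L$, and let $\iota_n$ be the index of $(\mathrm{tr}_n,\mathrm{out}_n)$. Lemma 7 gives numbers $c_n=\Gamma^n(c_0)\in I_{\iota_n}$.

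*Step 2: a continuous update.* We follow several admissible roundings at once. Choose continuous functions $\mathbb R\to[0,1]$ as follows:

- $\kappa_a$ equals 1 within distance $1/4$ of $I_a$, and equals 0 at distance $1/2$ or more;
- $\chi_k(t)$ equals 1 if $|t-s_k|\le\delta/2$, and equals 0 if $|t-s_k|\ge\delta$;
- $\mathrm{cut}(u)$ equals 0 for $u\le1/3$, and equals 1 for $u\ge2/3$.

On the compact set of $(c,u,t)\in[2,3L+2]\times[-1,2]^Q\times[0,T]$, define
$$G_{q'}(c,u,t)=\max_{(a,q,k):\ \mathrm{tr}^a(q,k)=q'}\ \min\{\kappa_a(c),\ \mathrm{cut}(u_q),\ \chi_k(t)\},$$
$$O(c,u,t)=\sum_a\kappa_a(c)\,\frac{\sum_qG_q(c,u,t)\,\mathrm{out}^a(q)}{\max\{1,\sum_qG_q(c,u,t)\}}.$$
Both $G=(G_q)_{q\in Q}$ and $O$ are continuous.

By uniform continuity, there is $\xi>0$ such that $R_\alpha$ and $R_{\alpha'}$ differ by at most $\varepsilon/4$ whenever $\alpha$ is in the convex hull of $\mathcal A$ and $\|\alpha-\alpha'\|\le\xi$. Theorem 6 gives a hidden layer
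$$F(c,u,t)=\sigma(w'c+Uu+v't+b_2)$$
and matrices $C_2,C_3$ such that $\|C_2F-G\|\le1/6$ and $\|C_3F-O\|\le\xi/2$ on the compact set. Choose $\eta>0$ so that $\|\zeta\|\le\eta$ implies $\|C_2\zeta\|\le1/6$ and $\|C_3\zeta\|\le\xi/2$.

*Step 3: the network.* The state consists of a clock $h^{\rm c}$ and a driven part $h^{\rm d}$. With perturbations $\|\zeta_n\|\le\eta$, the updates for $n\ge1$ are
$$h_n^{\rm c}=\sigma(wC_1h_{n-1}^{\rm c}+b_1),\qquad h_n^{\rm d}=F(C_1h_{n-1}^{\rm c},\ C_2h_{n-1}^{\rm d},\ x_n)+\zeta_n.$$
The initial state is $h_0^{\rm c}=\sigma(wc_0+b_1)$ and $h_0^{\rm d}=F(c_0,u_{-1},0)$, where $u_{-1}$ is the indicator vector of $q_0$. By induction, $C_1h_{n-1}^{\rm c}=c_n$ for $n\ge1$.

The amplitudes of the basis functions are $C_3h_n^{\rm d}$. One more clock unit, with a constant nonzero value, supplies the fixed parameters $\vartheta_j$. Without perturbations, this network has the form (3). Only $c_0$ depends on $\lambda$ beyond its bounds.

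*Step 4: correctness.* Put $x_0=0$, $u_n=C_2h_n^{\rm d}$ and $G^n=G(c_n,u_{n-1},x_n)$. By induction, $\|u_n-G^n\|\le1/3$, so $u_n$ stays in $[-1,2]^Q$. In particular,
$$G_q^n=1\ \Rightarrow\ \mathrm{cut}(u_{n,q})=1,\qquad G_q^n=0\ \Rightarrow\ \mathrm{cut}(u_{n,q})=0.\tag{6}$$

Round each event to the nearest grid point, breaking ties downwards. The result $y^*$ is a grid history. We claim that for every $n$:

1. $G_q^n=1$ for the state $q$ reached by $(y_1^*,\dots,y_n^*)$;
2. if $G_q^n>0$, then $q$ is reached by a history admissible for $(x_1,\dots,x_n)$.

Note that $\kappa_a(c_n)$ equals 1 for $a=\iota_n$ and 0 otherwise. Hence $G^0$ is the indicator of $q_0$, and both claims hold for $n=0$. The first passes from $n-1$ to $n$ by (6), because $\chi_k(x_n)=1$ when $s_k=y_n^*$.

For the second, suppose $G_{q'}^n>0$. Then $q'=\mathrm{tr}_n(q,k)$ for some $q,k$ with $\mathrm{cut}(u_{n-1,q})>0$ and $\chi_k(x_n)>0$. By (6), $G_q^{n-1}>0$, so some admissible $y$ leads to $q$. Since the transition is defined, $ys_k$ is a grid history. It leads to $q'$, and it is admissible because $|s_k-x_n|<\delta$.

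The first claim gives $\sum_qG_q^n\ge1$. By the second, $\alpha=O(c_n,u_{n-1},x_n)$ is therefore a convex combination of vectors $\mathrm{out}_n(q)$ that satisfy (5). By Lemma 3, $R_\alpha$ satisfies the same bound. Finally, $\|C_3h_n^{\rm d}-\alpha\|\le\xi$, so the total error is at most $\varepsilon$. ∎

**Proof that (b) implies (a)**

Fix $\varepsilon>0$ and take the corresponding network and tolerance $\eta$. Write $h_n(x)$ for its unperturbed state, and $Y(h,\tau)$ for its output at state $h$ and elapsed time $\tau$. The unperturbed states lie in a compact set, on which $Y$ is bounded and uniformly continuous. Hence $\lambda$ is bounded.

Choose $\delta>0$ so that $\|v\|\delta\le\eta$, and so that changing $\tau$ by at most $2\delta$ changes $Y$ by at most $\varepsilon$ on that set.

Let $x,y\in\Delta_n$ satisfy $\|x-y\|\le\delta$, and let $|t-t'|\le\delta$. The sigmoid is 1-Lipschitz and the clock ignores the input. The unperturbed run on $y$ is therefore an allowed perturbed run on $x$. It follows that $\lambda(t\mid x)$ is within $\varepsilon$ of $Y(h_n(y),t-\ell(x))$. Also, $\lambda(t'\mid y)$ is within $\varepsilon$ of $Y(h_n(y),t'-\ell(y))$. Thus $|\lambda(t\mid x)-\lambda(t'\mid y)|\le3\varepsilon$. Since $\delta$ does not depend on $n$, this proves continuity.

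Now let $n\ge1$, and let $x,y\in H_{n,s}$ satisfy $\|h_n(x)-h_n(y)\|\le\eta$ and $|\ell(x)-\ell(y)|\le\delta$. Their clock states agree, so one allowed perturbation at step $n$ turns the state for $x$ into the state for $y$. After any nonempty common continuation, the two values of $\lambda$ then differ by at most $2\varepsilon$. For the empty continuation, they differ by at most $3\varepsilon$. Hence $D_{n,s}(x,y)\le3\varepsilon$.

The pairs $(h_n(x),\ell(x))$ lie in one compact set. Partition it into finitely many cells of diameter at most $\min\{\eta,\delta\}$. The number of cells bounds the size of every $3\varepsilon$-separated subset of every $H_{n,s}$ (the set $H_{0,s}$ has only one point). This proves compact memory. ∎

The guarantee does not refer to any distribution of sequences. For example, if $\lambda\ge\lambda_0>0$ and $\varepsilon\le\lambda_0/2$, then the log-likelihood of *every* sequence with $n$ events is reproduced within $\varepsilon(T+2n/\lambda_0)$.

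Only the clock uses exact real arithmetic. For the sigmoid, $\Gamma$ is Lipschitz, and the proof tolerates an error of $1/4$ in each $c_n$. A clock with $O(N)$ bits of precision therefore gives the guarantee for all histories with at most $N$ events, using the same number of units. A description of order $N$ bits is unavoidable in general, because a tame intensity can encode an arbitrary bit at each event count.

## 5. Applications

We verify tameness for classical processes, for attention models, and for general continuity classes.

### 5.1 Bounded Lengths and Classical Processes

Let $\lambda^*$ be given along a fixed sequence of $N$ events. Extend its continuous pieces to positive continuous functions $g_0,\dots,g_N$ on $[0,T]$. Then $\lambda(t\mid x)=g_{\min\{n,N\}}(t)$, for $x\in\Delta_n$, is tame with $P\equiv1$. For the bases considered here, Theorem 8 of Soen et al. (2020) is this special case of Theorem 9.

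**Corollary 10** The following intensities are tame.

1. Any intensity that is continuous for each $n\le N$ and equals a fixed constant for $n>N$.
2. $\lambda(t\mid x)=\Psi\big(\mu(t)+\sum_i\varphi(t-x_i)\big)$, where $\mu$, $\varphi$ and $\Psi\ge0$ are continuous, and either $\varphi>0$ on $[0,T]$ and $\Psi$ has a finite limit at $+\infty$, or $\varphi<0$ on $[0,T]$ and $\Psi$ has a finite limit at $-\infty$.

**Proof** In the first case, compactness gives $\Lambda$ and $\omega$. We have $D_{n,s}(x,y)\le\omega(\|x-y\|)$ for $n\le N$, and $D_{n,s}=0$ for $n>N$, so the memory is compact.

In the second case, $\lambda$ tends uniformly to a constant as $n\to\infty$. It is therefore a uniform limit of intensities of the first kind. Condition (b) of Theorem 9 passes to uniform limits. ∎

The second class includes the self-correcting process, and the exponential and power law Hawkes intensities capped at any level.

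### 5.2 Attention Intensities

Transformer point processes (Zuo et al., 2020; Yang et al., 2022) retain the whole history. We consider the following general form. Given $x\in\Delta_n$, set $x_0=0$ and $x_{n+1}=t$. Let $(\pi_i)$ be any bounded sequence of positional encodings. For $1\le i\le n+1$ and $0\le l<L$, define tokens
$$X_i^0=E(x_i,x_{i-1},\pi_i),\qquad X_i^{l+1}=F_l\Big(X_i^l,\ \frac1i\sum_{j=1}^iK_l(X_i^l,X_j^l)\Big).\tag{7}$$
An *attention intensity* is $\lambda(t\mid x)=\Phi(t,X_n^L,X_{n+1}^L)$, with $X_0^L=0$. Here $E$, $F_l$, $K_l$ and $\Phi\ge0$ are locally Lipschitz maps between Euclidean spaces.

This includes causal multi-head softmax attention. The components of $K_l$ give the numerators and denominators of the heads, and $F_l$ performs the division. On bounded tokens the averaged denominators are bounded away from zero, so $F_l$ can be taken locally Lipschitz. Residual connections, feedforward layers and regularised layer normalisation also fit this form.

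**Corollary 11** Every attention intensity is tame. Hence, for each $\varepsilon>0$, one finite sigmoid network approximates it within $\varepsilon$ on all histories of all lengths.

**Proof** By induction on $l$, the tokens of layer $l$ lie in a compact set that does not depend on the history. All the maps are Lipschitz on the relevant compact sets. Each layer thus multiplies the largest token discrepancy by at most a constant. This gives boundedness and continuity.

For $x\in H_{n,s}$ with $n\ge1$, let $\mu_l$ be the empirical distribution of $X_1^l,\dots,X_n^l$. The summary
$$\big(\ell(x),X_n^L,\mu_0,\dots,\mu_{L-1}\big)$$
lies in a compact metric space independent of $n$ and $s$, when the measures carry the 1-Wasserstein distance.

Suppose two summaries are within $\rho$ in each component. Append the same continuation and query time to both histories, and let $\epsilon_l$ be the largest discrepancy in layer $l$ at positions $i>n$. Then $\epsilon_0\le C\rho$. For $i>n$, the average in (7) equals
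$$\frac ni\int K_l(X_i^l,\cdot)\,d\mu_l+\frac1i\sum_{n<j\le i}K_l(X_i^l,X_j^l).$$
Therefore $\epsilon_{l+1}\le C(\epsilon_l+\rho)$, with $C$ independent of the histories and the continuation. It follows that $D_{n,s}\le C'\rho$, which proves compact memory. ∎

### 5.3 Continuity Classes

**Definition 12** A *history metric* is a sequence $d=(d_n)$ of pseudometrics on the sets $\Delta_n$ such that
$$d_n(x,y)\le\|x-y\|,\qquad d_{n+1}(xs,ys)\le d_n(x,y)\quad\text{for }s\ge\max\{\ell(x),\ell(y)\}.$$
Let $M_n(\varepsilon)$ be the largest size of an $\varepsilon$-separated subset of $(\Delta_n,d_n)$. An intensity is *$d$-continuous* if it is bounded and satisfies condition 2 of Definition 2 with $d_n(x,y)$ in place of $\|x-y\|$.

**Corollary 13** If $\sup_nM_n(\varepsilon)<\infty$ for every $\varepsilon>0$, then every $d$-continuous intensity is tame.

**Proof** Boundedness and continuity are immediate. Also $D_{n,s}\le\omega(d_n)$, so we may take $P(\varepsilon)=\sup_nM_n(\delta)$ for any $\delta>0$ with $\omega(\delta)\le\varepsilon$. ∎

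Two families of history metrics are
$$d_n^{(p)}(x,y)=\Big(\frac1n\sum_i|x_i-y_i|^p\Big)^{1/p},\qquad d_n^{w}(x,y)=\max_iw_{n-i}|x_i-y_i|,\tag{8}$$
where $1\le p\le\infty$, with $d_n^{(\infty)}(x,y)=\|x-y\|$, and $1\ge w_0\ge w_1\ge\dots\ge0$.

The first is the $p$-Wasserstein distance between the empirical distributions of the event times. For $p<\infty$, the probability measures on $[0,T]$ form a compact space in this distance, so Corollary 13 applies. It also applies to $d^w$ when $w_j\to0$, since only boundedly many recent events then matter at each accuracy.

### 5.4 Unbounded Intensities

A sigmoid network has bounded output, so it cannot approximate an uncapped linear Hawkes intensity with positive kernel in the metric (1). With ReLU units we obtain uniform *relative* error.

**Corollary 14** Take the ReLU activation and $f_+=\exp$, and suppose that some $\psi(\cdot;\vartheta)$ is a nonzero constant. Let $(\beta_n)$ be a real sequence with bounded increments. Suppose that $e^{-\beta_n}\lambda(t\mid x)$, $x\in\Delta_n$, is tame and bounded away from zero. Then for every $\varepsilon>0$ there is a network with $\|\log\hat\lambda-\log\lambda\|_\infty\le\varepsilon$.

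**Proof** Theorem 9 gives a network that approximates the rescaled intensity with logarithmic error at most $\varepsilon/2$. Round $\beta_n$ to a nearest multiple $\tilde\beta_n$ of $\varepsilon$. The increments $\tilde\beta_{n+1}-\tilde\beta_n$ take finitely many values, so Lemma 7 gives a second clock $(c_n')$ that lists them.

Choose a continuous piecewise linear function $\gamma$ that takes the corresponding increment as its value on each interval $I_a$. Finitely many ReLU units represent $\gamma(c_n')$ exactly at step $n$. Two more units hold the positive and negative parts of $\tilde\beta_n$, and they are updated to $\mathrm{ReLU}\big(\pm(\tilde\beta_n+\gamma(c_n'))\big)$. Use the constant basis function to add $\tilde\beta_n$ to the logarithm of the output. ∎

This applies to $\lambda(t\mid x)=\mu(t)+\sum_i\varphi(t-x_i)$ for any continuous, strictly positive $\mu$ and $\varphi$ on $[0,T]$. Take $\beta_n=\log(n+1)$. Then $\lambda/(n+1)$ lies between two positive constants. It is $d^{(1)}$-continuous by Jensen's inequality, applied to a concave modulus of $\varphi$.

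## 6. Limits of Universal Approximation

The results of this section concern all sigmoid networks (3), of any size, with arbitrary real weights and initial states. No robustness is assumed. The method is a metric entropy count in the style of Kolmogorov and Tikhomirov (1959).

**Lemma 15** Fix the numbers of units and basis functions, a bound on the entries of $(W,v,b,A,h_0)$, and $\xi>0$. There is a constant $C$ such that, for every $N\ge1$, these networks split into at most $C^N$ classes, within which outputs differ by at most $\xi$ on all histories with at most $N$ events. The same holds if each event supplies an additional bounded input.

**Proof** If two parameter vectors differ by at most $\rho$, then
$$\|h_n-h_n'\|\le C_1\big(\|h_{n-1}-h_{n-1}'\|+\rho\big).$$
Hence $\|Ah_n-A'h_n'\|\le C_2^N\rho$ for $n\le N$. The vectors $Ah_n$ lie in a fixed compact set, on which the output is uniformly continuous. It therefore suffices to cut the parameter cube into cubes of side at most $c\,C_2^{-N}$, for a constant $c>0$ independent of $N$. ∎

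### 6.1 Thresholds for Continuity Classes

**Theorem 16** Let $d$ be a history metric such that $\sup_NN^{-1}\sum_{n=1}^NM_n(\varepsilon)=\infty$ for some $\varepsilon>0$. Then there is an intensity with values in $[1,1+\varepsilon]$, constant between events and 1-Lipschitz for every $d_n$, such that $\|\lambda-\hat\lambda\|_\infty>\varepsilon/4$ for every sigmoid network.

**Proof** Choose $\varepsilon$-separated sets $E_n\subset\Delta_n$ of size $M_n(\varepsilon)$, and independent fair bits $\beta_x$ for $x\in\bigcup_nE_n$. For $y\in\Delta_n$, put
$$\lambda_\beta(t\mid y)=1+\max_{x\in E_n}\beta_x\max\{0,\varepsilon-d_n(x,y)\}.$$
This intensity has the stated regularity, and it equals $1+\varepsilon\beta_x$ at $x\in E_n$.

Fix a family of networks as in Lemma 15, with $\xi=\varepsilon/4$. Suppose two of these intensities are approximated within $\varepsilon/4$ by networks of the same class. They then differ by at most $3\varepsilon/4$ on $E_1,\dots,E_N$, so their bits agree there. The outer probability that some network of the family approximates $\lambda_\beta$ within $\varepsilon/4$ is thus at most
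$$C^N\,2^{-\sum_{n=1}^NM_n(\varepsilon)}.$$
This tends to zero along a subsequence. Countably many such families cover all networks, so almost every $\beta$ gives the required intensity. ∎

Call $d$ *universal* if every $d$-continuous intensity is a limit of sigmoid networks in the metric (1). When $M_n(\varepsilon)$ is nondecreasing in $n$, Corollary 13 and Theorem 16 show that $d$ is universal exactly when $\sup_nM_n(\varepsilon)<\infty$ for every $\varepsilon$. They also settle both families in (8).

**Corollary 17** The metric $d^{(p)}$ is universal if and only if $p<\infty$. The metric $d^w$ is universal if and only if $w_j\to0$.

**Proof** Sufficiency was shown in Section 5.3. Suppose $w_*=\inf_jw_j>0$. The $n+1$ histories of the form $(0,\dots,0,T,\dots,T)$ are pairwise at $d_n^w$-distance at least $w_*T$. Thus $M_n(w_*T/2)\ge n+1$, and Theorem 16 applies. The case $p=\infty$ is the case $w\equiv1$. ∎

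In particular, compact memory cannot be dropped from Theorem 9, even for Lipschitz intensities and even if robustness is not required.

### 6.2 The Role of Ordered Inputs

Theorem 9 is not an instance of a theorem about arbitrary input sequences. Suppose each event carries a mark $m_i\in\{0,1\}$, which the network receives as a second input. For phases $\theta=(\theta_i)_{i\ge1}$, put
$$\lambda_\theta(t\mid x,m)=2+\cos\Big(\frac{2\pi t}T+\sum_i\theta_im_i\Big).$$
This intensity is bounded, Lipschitz in $t$, and independent of the past event times. The past affects the future only through a point on the unit circle, and it does so in a 1-Lipschitz way. The marked analogues of all three conditions of Definition 2 therefore hold.

**Proposition 18** If the $\theta_i$ are independent and uniform on $[0,2\pi)$, then almost surely no sigmoid network is within $1/4$ of $\lambda_\theta$ on all marked histories.

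**Proof** Apply Lemma 15 with $\xi=1/4$. Suppose $\lambda_\theta$ and $\lambda_{\theta'}$ are approximated within $1/4$ by networks of the same class. Let $\delta_i\in(-\pi,\pi]$ represent $\theta_i-\theta_i'$ modulo $2\pi$. Placing $N$ events at time $0$ and maximising over $t$ gives
$$\Big|\exp\Big(\mathrm i\sum_{i\le N}\delta_im_i\Big)-1\Big|\le\frac34\qquad\text{for all }m\in\{0,1\}^N.$$
Every subset sum of the $\delta_i$ is therefore at distance less than $\pi/3$ from $2\pi\mathbb Z$. In particular, $|\delta_i|<\pi/3$.

If we add the positive $\delta_i$ one at a time, the partial sums cannot leave $[0,\pi/3)$. The same argument applies to the negative ones, so $\sum_{i\le N}|\delta_i|<2\pi/3$. An $\ell^1$ ball of this radius in $\mathbb R^N$ has volume $(4\pi/3)^N/N!$. Each class thus serves a set of phases of outer probability at most $1/N!$. Since $C^N/N!\to0$, a countable union over the families completes the proof. ∎

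## 7. Conclusion

The network in the universal approximation theorem of Soen et al. can be chosen before the event sequence, with no limit on its length, whenever the intensity is tame. Tameness is exactly the condition for robust approximation, and it holds for attention models whose memory does not fade.

Three questions remain open here. Our construction is large, and we have not determined the optimal number of units. Without robustness, we have thresholds for classes of intensities but no characterisation of each approximable intensity. Finally, our networks read event times, as in the original theorem. A ReLU network can recover these from interarrival times with one accumulating unit, but we do not know whether Theorem 9 holds for sigmoid networks that read only interarrival times.
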